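# Finite Elasticity of Combinatory Categorial Grammars: a Counterexample and a Repair

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In (Costa Florêncio, 2001, Theorem 14) it is claimed that the rigid combinatory categorial grammars have finite elasticity under any set of *conservative* combinatory rules. **That theorem is false as stated, so it cannot be proved at full strength.** Proposition 7 refutes it with three words and one rule besides application, for structures and for strings.

In its place we prove Theorem 10. It confirms the claim for the substitution rules, which are the conservative rules displayed in that paper. It also covers arbitrary further rules, provided the number of their instances that a grammar uses is uniformly bounded.

The closest earlier result is the finite elasticity of $k$-valued classical categorial grammars (Kanazawa, 1998). It is proved by a chain condition on rigid grammars and a transfer theorem for finite-valued relations. The argument in (Costa Florêncio, 2001) adds a compilation of combinatory rules into the lexicon. In (Moreau, 2005) a different sufficient condition is given for learning $k$-valued general combinatory grammars, and in (Marciniec, 2007) learnability of rigid languages is derived from compactness of unification.

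Our proof needs no compilation, unification or transfer theorem, and Kanazawa's result is a special case. We pass to a limit of a sequence of grammars and show that the limit uses only finitely many types.

## 2 Finite elasticity

**Definition 1** (Wright, 1989; Motoki et al., 1991) *A class of languages has* infinite elasticity *if there are sentences $s_0,s_1,\dots$ and languages $L_0,L_1,\dots$ in the class with $s_n\notin L_n$ and $s_i\in L_n$ whenever $i<n$. Otherwise it has* finite elasticity.

**Lemma 2** *Suppose every finite subset of a set $W$ lies in some language of a class, but $W$ itself lies in none. Then the class has infinite elasticity.*

**Proof:** Choose in turn $L_n\supseteq\{s_0,\dots,s_{n-1}\}$ and $s_n\in W\setminus L_n$. $\square$

Fix a nonprincipal ultrafilter on $\mathbb N$, and say that a statement holds *for almost all $n$* if it holds on a set in the ultrafilter. A statement true for all but finitely many $n$ holds for almost all $n$. A finite conjunction holds for almost all $n$ just if each conjunct does, and a finite disjunction just if some disjunct does.

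## 3 Classical Categorial Grammar

Types are built from primitive types, among them the distinguished type $t$, by the operators $/$ and $\backslash$. The *degree* of a type is its number of slashes. A grammar assigns types to the words of a fixed finite alphabet $\Sigma$. It is *$k$-valued* if no word receives more than $k$ types, and *rigid* if it is 1-valued.

To accommodate limits we allow more general types.

**Definition 3** *A* type system *is a set with two binary operations $/$ and $\backslash$ that are injective and have disjoint images.*

The ordinary types form a type system. So do the *limit types*: these are sequences of ordinary types, identified when they agree for almost all $n$, with the operations applied coordinatewise.

An *argument* is a type with a direction. Throughout, $\alpha$ is an argument with type $A$ and $\beta$ an argument with type $B$. We write $X\alpha$ for $X/A$ or $A\backslash X$, according to the direction, and call $X$ the *result* of $X\alpha$. Forward application (fa) and backward application (ba) then have the common form
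$$X\alpha,\ A\Rightarrow X,$$
where the functor is written first whichever side it stands on.

Let $\Lambda$ be a finite subset of a type system, and let $S$ be its closure under taking results. For limit types $S$ may be infinite, but its shape is simple. A *ray* is an infinite sequence of distinct types in which each type is followed by its result.

**Lemma 4** *$S$ is the disjoint union of a finite set $K\supseteq\Lambda$ and finitely many rays, in such a way that each $X\in S\setminus K$ is the result of exactly one element $X^-$ of $S$.*

**Proof:** Taking results repeatedly from a member of $\Lambda$ gives a finite set or a ray, and two rays that meet coincide from there on. Keep a maximal disjoint family of these rays. It covers all of $S$ except a finite set $K_0$. Now remove a finite initial segment from each ray, so that no member of $\Lambda$ and no result of a member of $K_0$ is left on it. Let $K$ consist of $K_0$ and these segments. $\square$

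The lemma remains true if further finite initial segments are moved into $K$.

A type is *derivable* if it is the root of a finite derivation with leaves in $\Lambda$. A *step* is a rule instance with derivable premises. A type is *useful* if it occurs in a derivation whose leaves and root all lie in $\Lambda$. A set is *closed* if it contains the premises of every step whose conclusion it contains. By descent from the root, a closed superset of $\Lambda$ contains every useful type.

**Lemma 5** *Under application, a finite subset $\Lambda$ of a type system has finitely many useful types.*

**Proof:** All derivable types lie in $S$. So finitely many steps have their conclusion in $K$, and a type $X\notin K$ concludes at most one step, the one with functor $X^-$.

Choose a derivation for each premise of each step with conclusion in $K$. Let $F$ be the finite set consisting of $\Lambda$ and the types in these derivations. A step with conclusion in $K$ has its premises in $F$ by construction. A type in $F\setminus K$ is not a leaf, so its only step occurs in a chosen derivation. Thus $F$ is closed. $\square$

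## 4 Combinatory Categorial Grammar

A grammar $G$ is now interpreted under a set $R$ of unary and binary rules that includes application. Each rule has a label. Erasing the types from a derivation of $t$, while keeping its words and labels, gives a *structure*. These structures form $\mathrm{FL}_R(G)$, and their yields form the string language $\mathrm L_R(G)$. Rules may share labels, so this also covers structures that record only the side on which the functor stands.

**Definition 6** (Costa Florêncio, 2001) *A binary rule combining a functor with a non-variable argument is* conservative *if its conclusion has lower degree than its functor and contains no new variables.*

The standard examples are the *substitution* rules
$$X\beta\alpha,\ B\alpha\Rightarrow X\alpha .$$
There are four, one for each choice of directions, and the second premise stands on the side given by $\beta$. Forward substitution (fs) is $(X/B)/A,\ B/A\Rightarrow X/A$.

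### 4.1 Conservative rules do not suffice for finite elasticity

**Proposition 7** *Under application and the conservative rule*
$$\rho:\quad C/(A/A),\ B/A\Rightarrow C,$$
*the structure languages and the string languages of rigid grammars over $\{h,a,b\}$ both have infinite elasticity.*

**Proof:** Put $T_0=t$ and $T_{j+1}=T_j/t$, and let
$$G_n:\qquad h\mapsto t/(t/t),\qquad a\mapsto T_n,\qquad b\mapsto t .$$
Consider a derivation of $hab^m$. There are no backslashes, so every left daughter is a functor and cannot have type $t$. A step with functor $h$ yields $t$, and must therefore be the last step. Its right daughter spans $ab^m$. Since $b$ is never a left daughter, this constituent is formed by $m$ applications to $b$. Hence $m\le n$, and its type is $T_{n-m}$.

Finally, $h$ combines with $T_j$ just if $j\ge1$, and then it can do so by $\rho$. So $G_n$ generates the string $hab^m$ just if $m<n$. The same holds for the structure $\rho(h,\mathrm{fa}(\cdots\mathrm{fa}(a,b)\cdots,b))$ with $m$ occurrences of $b$. This is infinite elasticity. $\square$

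The rule $\rho$ corresponds to the combinator $\lambda fg.f(\lambda x.x)$. It lowers the degree in every instance and moves no type from a domain to a range position.

The error in (Costa Florêncio, 2001) is an exchange of quantifiers. Lemma 12 of that paper produces a $k$-valued grammar with $k$ depending on the given grammar, while the proof of Theorem 14 needs one $k$ for the whole class.

### 4.2 Sufficient conditions for finite elasticity

We first extend Lemma 5 to substitution. This is needed only to exempt substitution from the bound in Theorem 10; for the rest of that theorem Lemma 5 suffices.

Let $\Lambda,S,K$ be as in Section 3, and allow application and all four substitution rules. Let $D$ be the set of derivable types and $D^\circ$ the set of conclusions of application steps. An *ancestor* of $X$ is a member of $S$ from which $X$ is reached by taking results one or more times. It lies in $K$ or precedes $X$ on its ray, so $X$ has finitely many ancestors.

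The first part of the next lemma is a form of the familiar fact that derived types inherit their arguments from the lexicon (Vijay-Shanker and Weir, 1994).

**Lemma 8** *For a suitable choice of $K$ the following hold.*

1. *If $X\alpha\in D$, then $X\in S$ and $\alpha$ is the outermost argument of an ancestor of $X$. Hence $D^\circ\subseteq S$, each type is the result of finitely many derivable types, and each type concludes finitely many steps.*
2. *Let $X\in S\setminus K$ and $X^-=X\beta$. The only possible substitution step concluding $X\alpha$ is $X^-\alpha,\ B\alpha\Rightarrow X\alpha$. If $\alpha\ne\beta$, every derivation of $X\alpha$ ends with this step.*
3. *If $X\alpha\in D^\circ\setminus K$, then $A\in D$.*

**Proof:** (1) Use induction on derivations. The assertion is clear when $X\alpha\in S$. This covers leaves and, by the induction hypothesis for the functor, conclusions of applications. For a substitution with functor $X\beta\alpha$, the hypothesis gives $X\beta\in S$, and every ancestor of $X\beta$ is an ancestor of $X$. For the last assertion, note that a substitution concluding $X\alpha$ is determined by the ancestor $X\beta$.

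(2) By (1), the result of the functor lies in $S$, so it is $X^-$. If $\alpha\neq\beta$, then $X\alpha\notin S$, so $X\alpha$ belongs to neither $\Lambda$ nor $D^\circ$.

(3) Let $X\in D^\circ\setminus K$, with $X^-=X\beta$, and choose $\alpha$ with $X\alpha,A\in D$. Then $X^-,B\in D$. This is immediate if $\alpha=\beta$; otherwise apply the two premises in (2) to $A$.

If moreover $X^-\notin K$, then $X^-\in D^\circ$. Indeed, $X^-$ is not a leaf, and a substitution concluding it has functor $X^-\beta$, which can be applied to $B$.

Thus $D^\circ$ meets each ray in an initial segment. Move those segments that are finite into $K$. Now $X\alpha\in D^\circ\setminus K$ implies $X\in D^\circ\setminus K$ and $X^-=X\alpha$, so $A\in D$ by what was shown first. $\square$

**Lemma 9** *Under application and substitution, a finite subset $\Lambda$ of a type system has finitely many useful types.*

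**Proof:** Call a step *exceptional* if its conclusion lies in $K$ or has its result in $K$. By Lemma 8(1) there are finitely many. Choose a derivation for each of their premises, and let $F$ consist of $\Lambda$ and the types in these derivations. Each member of $F\setminus\Lambda$ concludes some step with premises in $F$.

Call $\alpha$ *available* if $A\in D$ and $F$ contains $A$ or $A\alpha$. Put
$$
\begin{aligned}
M&=F\cup\{X\mid X\alpha\in F\text{ for some available }\alpha\},\\
H&=M\cup\{X\alpha\in D\mid X\in M,\ A\in D\}.
\end{aligned}
$$
Both sets are finite, the second by Lemma 8(1). Also $M\setminus F\subseteq D^\circ$, and $A\in M$ whenever $\alpha$ is available. We prove two facts and deduce that $H$ is closed.

**(a)** *If $X\in(M\cap D^\circ)\setminus K$ and $X^-=X\beta$, then $X^-,B\in M$.*

First, $X\alpha\in F$ for some available $\alpha$. This is clear unless $X\in F$ and its step with premises in $F$ is a substitution. In that case write $X=Z\alpha$. Then $Z^-=X$, so by Lemma 8(2) the premises are $X\alpha$ and $A\alpha$. By Lemma 8(3), $A\in D$, so $\alpha$ is available.

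If $\alpha=\beta$, then $X^-\in F$ and $B=A\in M$. Otherwise Lemma 8(2) gives $X^-\alpha,B\alpha\in F$, and again $X^-,B\in M$.

**(b)** *If $X\in M$ and $X\alpha,A\in D$, then $A\in M$.*

If $X\in K$, the step $X\alpha,A\Rightarrow X$ is exceptional, so $A\in F$. Otherwise (a) applies, and we use induction along the ray of $X$. If $\alpha=\beta$, then $A=B\in M$. If $\alpha\neq\beta$, then $X^-\in M$ and $X^-\alpha\in D$, so the assertion for $X^-$ gives $A\in M$.

Now take a step with conclusion $Y\in H$. If it is exceptional, its premises lie in $F$. Otherwise there are three cases.

- *$Y\notin M$.* Then $Y=X\alpha$ with $X\in(M\cap D^\circ)\setminus K$ and $A\in D$. By (a), $X^-,B\in M$, so $Y\ne X^-$. By Lemma 8(2) the premises are $X^-\alpha$ and $B\alpha$, which lie in $H$.
- *$Y\in M\setminus D^\circ$.* Then $Y\in F\setminus\Lambda$. By Lemma 8(2) only one step concludes $Y$, so its premises lie in $F$.
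- *$Y\in M\cap D^\circ$.* An application $Y\alpha,A\Rightarrow Y$ has its premises in $H$ by (b). For a substitution write $Y=X\alpha$. Since $Y\in S$ we have $Y=X^-$, and the premises are $Y\alpha$ and $A\alpha$. Lemma 8(3) gives $A\in D$ and (b) gives $A\in M$, so both lie in $H$. $\square$

**Theorem 10** *Let $R$ be any set of unary and binary rules that includes application, and fix $k$. Let $\mathcal G$ consist of the $k$-valued grammars whose derivations of $t$ use, taken together, at most $k$ distinct instances of rules other than application and substitution. Then the structure languages of $\mathcal G$ have finite elasticity, and so do its string languages.*

The passage to the limit below is modelled on the ultrafilter criterion for equationally Noetherian families of groups (Groves and Hull, 2017).

**Proof:** Suppose $\langle s_n\rangle$ and $\langle G_n\rangle$ witness infinite elasticity. We first find structures $\sigma_i$ such that, for every $i$,
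$$\sigma_i\notin\mathrm{FL}_R(G_i),\qquad \sigma_i\in\mathrm{FL}_R(G_n)\ \text{ for almost all }n.$$
For structure languages take $\sigma_i=s_i$. For string languages we may give all rules the same label. A smallest derivation of $s_i$ in $G_n$ repeats no type along a chain of unary steps, so such chains have length at most $k$. This leaves finitely many possible structures with yield $s_i$, and one of them serves for almost all $n$.

Any finitely many $\sigma_i$ lie in a common $\mathrm{FL}_R(G_n)$, so at most $k+6$ rule labels occur in all the $\sigma_i$ together.

For each $i$ and almost all $n$, choose a derivation of $\sigma_i$ in $G_n$. Each node of $\sigma_i$ thereby receives a sequence of types, hence a limit type. Call a node *regular* if one fixed application or substitution rule is used there for almost all $n$. Its limit type then follows from those of its daughters by that rule.

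For each $n$, list $t$, the lexical types of $G_n$, and the premises and conclusions of its at most $k$ additional rule instances. Pad these lists by repetition to length $1+k|\Sigma|+3k$. Each position in the lists defines a limit type; let $\Lambda$ be the resulting finite set. It contains the limit types of all roots, of all non-regular nodes (including leaves), and of their daughters.

Cutting the edges just below non-regular nodes therefore splits each $\sigma_i$ into derivations by application and substitution whose leaves and roots lie in $\Lambda$. By Lemma 9, only finitely many limit types occur in all the $\sigma_i$ together.

Choose one representing sequence for each of these types. The *configuration* of a node consists of its word or label, its limit type, and the ordered limit types of its daughters. There are finitely many configurations. For each one, the $n$-th coordinates of the chosen representatives form, for almost all $n$, a lexical assignment of $G_n$ or an instance of a rule with the given label. Likewise the representative of the root type equals $t$ for almost all $n$.

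Take one $n$ satisfying these finitely many conditions. The $n$-th coordinates turn *every* $\sigma_i$ into a derivation of $t$ in $G_n$. This contradicts $\sigma_n\notin\mathrm{FL}_R(G_n)$. $\square$

**Corollary 11** *Under application, any substitution rules, and any finite set of variable-free unary or binary rules, the $k$-valued grammars have finite elasticity, for structures and for strings.*

**Proof:** A variable-free rule has one instance, so Theorem 10 applies after increasing $k$ if necessary. $\square$

In particular, Type-raising restricted to a fixed finite list of categories may be added.

### 4.3 Rules that discard nothing

The rule $\rho$ discards its second premise. Excluding such rules does not rescue the original claim. Consider the conservative rule
$$\mathrm w:\quad (X/(Y/Z))/A,\ Y/Z\Rightarrow X/A,$$
which is the permuting combinator $\mathbf C$ restricted to complex arguments.

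**Proposition 12** *Under application, forward substitution and $\mathrm w$, the structure languages of rigid grammars over seven words have infinite elasticity.*

**Proof:** Fix $n$. Put $A_i=B_i=C_i=t/t$ for $i\ge n$, and for $i<n$ define, downwards,
$$A_i=A_{i+1}/(C_{i+2}/A_{i+2}),\quad B_i=B_{i+2}/A_{i+2},\quad C_i=(C_{i+2}/B_{i+2})/A_{i+2}.$$
Let $G_n$ assign $t/A_1$ to $h$, and $A_i,B_i,C_i$ to the words $a_i,b_i,c_i$ for $i=0,1$. Independently of $n$, define structures and contexts by
$$
\begin{aligned}
a_{i+2}&=\mathrm{fa}(a_{i+1},\mathrm{fs}(c_{i+1},b_{i+1})), & b_{i+2}&=\mathrm{fa}(b_i,a_{i+2}),\\
c_{i+2}&=\mathrm{fa}(\mathrm{fs}(c_i,b_i),a_{i+2}), & E_i[x]&=\mathrm{fa}(a_i,\mathrm w(c_i,\mathrm{fa}(b_i,x))).
\end{aligned}
$$
By induction, $a_i,b_i,c_i$ have types $A_i,B_i,C_i$ in $G_n$ for $i\le n$. For $i<n$, the context $E_i$ turns a structure of type $A_{i+2}$ into one of type $A_{i+1}$. Hence $G_n$ generates
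$$u_m=\mathrm{fa}(h,E_0[E_1[\cdots E_{m-1}[a_{m+1}]\cdots]])$$
for every $m<n$.

On the other hand, $a_{m+1}$ takes the functor $a_1$ through $m$ successive steps, each of which lowers its degree. So no grammar generates all the $u_m$, and Lemma 2 applies. $\square$

The same proof works with forward composition (fc), $X/B,\ B/A\Rightarrow X/A$, in place of $\mathrm w$, provided the rules have distinct labels. One takes $E_i[x]=\mathrm{fa}(a_i,\mathrm{fc}(\mathrm{fa}(c_i,x),b_i))$. Thus composition cannot be added to Corollary 11 either.

## 5 Concluding Remarks

Conservativity does not imply finite elasticity, even for rules that discard nothing. Finite elasticity does hold for unrestricted application and substitution, together with boundedly many instances of any other rules. One limit argument treats rigid and $k$-valued grammars, structures and strings. The counterexamples leave untouched the learnability of rigid grammars from structures shown in (Kanazawa, 1998). We have not characterized the rule sets for which the bound on instances can be dropped.
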